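# Annealed and quenched operator Krylov complexity in the Gaussian Unitary Ensemble

Claude

*Autonomous unpublished manuscript*

**Abstract.** For a random Hamiltonian, the ensemble average can be taken before the Lanczos algorithm (annealed) or after it (quenched). We determine when the two choices give the same operator Krylov complexity. We treat the $N\times N$ Gaussian Unitary Ensemble with unit spectral radius, any non-random traceless Hermitian operator, and any fixed inverse temperature $\beta$. (1) The annealed Lanczos coefficients obey $\bar b_n^2\sim 1+n/2N$ as $n\to\infty$, uniformly in $N$. The annealed complexity obeys $\bar{\mathcal K}(t)\sim v_\beta t+t^2/2N$ as $N,t\to\infty$ at any relative rate, with an explicit speed $v_\beta$. (2) For a single sample, $b_n\to1$ and $\mathcal K(t)/t\to v_\beta$ in probability throughout $1\ll n,t\ll N^2$. Hence, for large $N$ and $t$, the two complexities agree at leading order if and only if $t\ll N$. The annealed law is unchanged if the ramp and plateau are deleted from the spectral form factor. We finally remark on other Gaussian ensembles at infinite temperature, where the annealed complexity has a quadratic lower bound.

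## 1 Introduction

Krylov complexity [1] measures how far an operator $O(t)$ has travelled along the chain generated by repeated commutators with $H$. The hopping amplitudes $b_n$ of this chain are nonlinear functions of the moments $\mu_{2n}$ of the autocorrelation function. For a random Hamiltonian there are therefore two complexities.

1. *Quenched.* Compute $b_n$ and $\mathcal K(t)$ for each sample, as is done in exact diagonalization.
2. *Annealed.* Average the moments first, and compute $\bar b_n$ and $\bar{\mathcal K}(t)$ from the averages, as is done in most analytic work.

**Motivation of our work.** Tang [2] computed the averaged moments in the Gaussian Unitary Ensemble (GUE) and found a plateau $b_n\to1$ at $N=\infty$. He argued that the order of averaging is immaterial because fluctuations are small. He then wrote the averaged moments exactly at finite $N$, noticed that they are derivatives of the spectral form factor, and suggested that its ramp and plateau should appear in the complexity.

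These exact finite $N$ moments define a Krylov chain of their own. What is this chain, and for how long does it imitate a typical sample? One might guess that it does so until the chain of a sample ends, at length about $N^2$. We show that it fails much earlier, in an exactly computable way.

**Main results and structure of the paper.** Let $H$ be an $N\times N$ Hermitian matrix with density proportional to $e^{-2N\operatorname{tr}H^2}$. Let $O$ be a non-random Hermitian matrix with $\operatorname{tr}O=0$ and $\operatorname{tr}O^2=1$, depending on $N$ in any way. We use the Wightman inner product at a fixed $\beta\in[0,\infty)$. Write

$$s_A(\omega)=\sqrt{(A^2-\omega^2)_+},\qquad \sigma_A=\frac{2s_A}{\pi A^2},$$

so that $\rho=\sigma_1$ is the Wigner semicircle. The large $N$ spectral function and the associated speed are

$$w(\omega)=\frac1{Z_\beta^{2}}\int\rho(E+\tfrac\omega2)\,\rho(E-\tfrac\omega2)\,e^{-\beta E}dE,\qquad v_\beta=\int_{-2}^{2}\sqrt{4-\omega^2}\,w(\omega)\,d\omega, \tag{1.1}$$

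where $Z_\beta=\int\rho(\lambda)e^{-\beta\lambda/2}d\lambda$. The probability density $w$ is continuous, positive on $(-2,2)$, and zero elsewhere.

**Theorem 1 (annealed).**

*(a)* $\displaystyle\lim_{n\to\infty}\ \sup_{N\ge2}\left|\frac{\bar b_n^2}{1+n/2N}-1\right|=0.$

*(b) If $N\to\infty$ and $t\to\infty$, at any relative rate, then*

$$\bar{\mathcal K}(t)=\Big(v_\beta t+\frac{t^2}{2N}\Big)\big(1+o(1)\big).$$

**Theorem 2 (quenched).** *Let $N\to\infty$.*

*(a) If $n_-\to\infty$ and $n_-\le n_+=o(N^2)$, then $\max_{n_-\le n\le n_+}|b_n-1|\to0$ in probability.*

*(b) If $t\to\infty$ and $t=o(N^2)$, then $\mathbb E\,|\mathcal K(t)/t-v_\beta|\to0$.*

The scale $N^2$ cannot be replaced by a larger one, because the chain of a sample has fewer than $N^2$ sites. We also have $\mathbb E\mathcal K(t)=O(t)$ at all times. The two theorems therefore give, for $N,t\to\infty$,

$$\frac{\bar{\mathcal K}(t)}{\mathbb E\mathcal K(t)}\to1\quad\Longleftrightarrow\quad \frac tN\to0 .$$

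At $t=\tau N$, the scale of the Heisenberg time, the ratio tends to $1+\tau/2v_\beta$.

The reason for Theorem 1 is that the annealed spectral density is a polynomial times a Gaussian. Factoring the polynomial embeds the first $n$ Krylov vectors into the lowest $2N+n$ levels of a harmonic oscillator. The chain then behaves like an oscillator ladder entered at level $2N$.

Section 2 fixes definitions. Section 3 proves parts (a), and section 4 proves parts (b). Section 5 discusses the spectral form factor, the speed $v_\beta$, and other Gaussian ensembles including SYK.

**Related works.** The speed formula in (1.1) is known for a fixed spectral function with bounded support [3, 4, 5]. For a fixed measure satisfying Szegő and regularity conditions, the velocity law was derived by Mahapatra and Chowdhury (see the account in [6]). Chen and Li [6] proved ballistic lower bounds for any fixed Jacobi operator with bounded hopping and an absolutely continuous component. These results do not cover a finite sample, whose spectrum is discrete, or the annealed measure, which varies with $N$ and has unbounded support.

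An exponentially long linear stage in finite systems is argued for numerically or heuristically in [3, 7, 8]. Theorem 2 proves it for the GUE. For state complexity, an exact tridiagonal model [9] and rigorous saturation bounds [10] are available. Concentration and stability of Lanczos coefficients are studied in [11].

The distinction between the two averages is raised in [8, appendix D] and examined for two-level systems in [12]. Purely quadratic growth for a purely Gaussian weight appears in [13]. We have not found Theorem 1 or the threshold $t\sim N$ in the literature.

Our proofs adapt several classical ideas. Lemma 1 is a variational form of the Máté–Nevai–Totik approach to Rakhmanov's theorem [14]. Approximation by weighted polynomials is a standard route to recurrence coefficients [15], and upgrading a one-sided bound by counting total mass follows Simon [16]. Section 4 combines a Sigal–Soffer velocity bound [17] with a sojourn time estimate in the spirit of Guarneri [18].

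## 2 Review of Krylov complexity

Let $\mathcal L=[H,\cdot]$ and $(A|B)=\operatorname{tr}[e^{-\beta H/2}A^\dagger e^{-\beta H/2}B]$. In the eigenbasis of $H$, the spectral measure of $\mathcal L$ at $O$ is

$$m_H=\sum_{i,j}|O_{ij}|^2e^{-\beta(\lambda_i+\lambda_j)/2}\,\delta_{\lambda_i-\lambda_j}.$$

The quenched measure $\nu_H$ is $m_H$ normalized to mass one. The annealed measure $\bar\nu$ is $\mathbb E m_H$ normalized to mass one. Both are even.

An even probability measure $\nu$ with finite moments has orthonormal polynomials obeying $\omega p_n=b_{n+1}p_{n+1}+b_np_{n-1}$. We set $b_0=0$, and $b_n=0$ beyond the end of a finite chain. Let $L$ be the tridiagonal matrix with entries $b_n$, and $\hat n$ the position operator on the chain. Then

$$\varphi(t)=e^{itL}e_0,\qquad \varphi_n(t)=\int p_n\,e^{i\omega t}d\nu,\qquad \mathcal K(t)=\sum_n n|\varphi_n(t)|^2 .$$

All chains below have $b_n^2=O(n)$. So polynomials are dense in $L^2(\nu)$, and the Taylor bound $\sum_{n\ge k}|\varphi_n|^2\le t^{2k}\mu_{2k}/k!^2$ justifies differentiating moments of $\hat n$. The velocity $V=i[\hat n,L]$ satisfies

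$$V^2+L^2=2\big(b_{\hat n}^2+b_{\hat n+1}^2\big),\qquad |\dot{\mathcal K}|\le\|V\varphi\|,\qquad \Big|\frac{d}{dt}\|\hat n\varphi\|\Big|\le\|V\varphi\|. \tag{2.1}$$

For a sample, $b_n\le2\|H\|$, and hence $\mathcal K(t)\le4\|H\|t$.

We use the following standard facts about the GUE.

- **(G1)** [19] The eigenvectors are Haar distributed and independent of the eigenvalues. The eigenvalues are determinantal with kernel
$$\mathsf K(x,y)=\sum_{j<N}\mathsf h_j(x)\mathsf h_j(y)=\frac{\mathsf h_N(x)\mathsf h_{N-1}(y)-\mathsf h_{N-1}(x)\mathsf h_N(y)}{2(x-y)}.$$
Here $\mathsf h_j$ is the normalized Hermite function, a polynomial of degree $j$ times $e^{-Nx^2}$, and $\mathsf h_j^2\le\sqrt{2N}$.
- **(G2)** [19] The densities $\rho_N(x)=\mathsf K(x,x)/N$ are uniformly bounded and converge pointwise to $\rho$. Each exponential moment of $\rho_N$ is bounded in $N$. Also $\|H\|\to1$ in mean square.
- **(G3)** [20] The $k$-th cumulant of $\sum_if(\lambda_i)$ is a fixed linear combination of traces $\operatorname{tr}(f^{k_1}\mathsf K\cdots f^{k_l}\mathsf K)$ with $\sum k_i=k$. It is therefore $O(N\|f\|_\infty^k)$.
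- **(G4)** [21] Take a product of traces in which $k$ matrices $UA_iU^\dagger$ alternate with fixed matrices $B_i$. Its Haar average is a sum of $k!^2$ terms. Each is a coefficient $O(N^{-k})$, times a product of traces of the $A_i$, times a product of traces of the $B_i$, with every matrix used once.

Finally, $\kappa_\eta$ denotes the uniform probability density on $[-\eta,\eta]$.

## 3 Lanczos coefficients at finite $N$

### 3.1 A variational inequality

To locate a single coefficient $b_n$, it is enough to find one polynomial that reshapes the measure into a semicircle. For $A>0$ define

$$G=A(p_n^2+p_{n-1}^2)-2\omega p_np_{n-1}=G_++G_-,\qquad G_\pm=\tfrac12(A\mp\omega)(p_n\pm p_{n-1})^2 .$$

Then $G\ge0$ on $[-A,A]$ and $\int G\,d\nu=2(A-b_n)$.

**Lemma 1.** *Let $\nu$ have more than $n$ points in its support, and let $0<\delta\le1$. Suppose that a polynomial $S\ge0$ of degree at most $2n-2$ and a function $u\ge0$ satisfy*

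$$\int S\,d\nu\le1+\delta,\qquad \int_{-A}^A|Su-\sigma_A|\le\delta,\qquad \int_{-A}^AGu\le2(A-b_n)+\delta A .$$

*Then $(2b_n/A-1)^2\le6\delta$.*

*Proof.* Form a new chain with $\tilde b_k=b_k$ for $k<n$, with $\tilde b_n=\sqrt{Ab_n/2}$, and with $\tilde b_k=A/2$ for $k>n$. Its spectral measure has the same moments as $\nu$ up to order $2n-1$.

For a chain that is constant beyond site $n$, the Bernstein–Szegő formula [22] gives the absolutely continuous density at $\omega=A\cos\theta$ as

$$\frac{2\sin\theta}{\pi A\,|\tilde p_{n+1}-e^{i\theta}\tilde p_n|^2}.$$

The recursion gives $\tilde p_{n+1}-e^{i\theta}\tilde p_n=\sqrt{2b_n/A}\,(e^{-i\theta}p_n-p_{n-1})$. Since $G=A|e^{-i\theta}p_n-p_{n-1}|^2$, the density equals $s_A/\pi b_nG$. Dropping any point masses, we obtain

$$\int_{-A}^A\frac{S\sigma_A}{G}\le\frac{2b_n}{A^2}\int S\,d\nu .$$

Put $y=2b_n/A$. The second hypothesis gives $\int\sqrt{Su\sigma_A}\ge\int\min(Su,\sigma_A)\ge1-\delta$. By Cauchy–Schwarz,

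$$(1-\delta)^2\le\int\frac{S\sigma_A}{G}\int Gu\le(1+\delta)\,y\,(2-y+\delta).$$

Hence $y\le3$ and $(y-1)^2\le3\delta+\delta y\le6\delta$. ∎

Polynomials are dense in $L^2(w)$, and $\sqrt{\sigma_2/w}\in L^2(w)$. So for each $\epsilon>0$ we can fix a polynomial $S_\epsilon\ge0$ with

$$\|S_\epsilon w-\sigma_2\|_1<\epsilon . \tag{3.1}$$

### 3.2 The annealed measure and the harmonic oscillator

Haar averaging gives $\mathbb E|O_{ij}|^2=1/(N^2-1)$ for $i\ne j$ and $\mathbb E|O_{ii}|^2=1/(N^2+N)$, as in [2]. Thus $\bar\nu=w_N\,d\omega+\epsilon_N\delta_0$, with

$$w_N(\omega)\propto\int\Big[\rho_N(x)\rho_N(y)-N^{-2}\mathsf K(x,y)^2\Big]e^{-\beta E}dE,\qquad x,y=E\pm\tfrac\omega2 . \tag{3.2}$$

We will use only two properties of this even measure.

- **(A1)** $w_N(\omega)e^{N\omega^2}$ is a nonzero, nonnegative polynomial of degree at most $4N-4$.
- **(A2)** As $N\to\infty$, $\bar\nu\to w\,d\omega$ in total variation, and $w_N\to w$ uniformly on compact subsets of $\mathbb R\setminus\{0\}$.

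Property (A1) follows from (G1) and $2N(x^2+y^2)=4NE^2+N\omega^2$.

For (A2), note that $e^{-\beta x/2}\rho_N\to e^{-\beta x/2}\rho$ in $L^1$ and in $L^2$, by (G2). So the first term of (3.2) converges to $Z_\beta^2w$ in $L^1$ and uniformly. The second term and the atom have mass $O(1/N)$, because $\int\mathsf K(x,y)^2dy=N\rho_N(x)$.

It remains to bound the second term pointwise. The range $|E|\le2$ contributes $O(N^{-3/2}\omega^{-2})$ by (G1). In the range $|E|>2$, one of $|x|,|y|$ exceeds $2$. The inequality $\mathsf K(x,y)^2\le N^2\rho_N(x)\rho_N(y)$ and the $L^2$ convergence then make that contribution uniformly $o(1)$. This proves (A2).

By (A1) we can write $w_N=|\psi|^2$ with $\psi=q(\omega)e^{-N\omega^2/2}$. Here $q$ has degree $d\le2N-2$, and we choose its zeros $z_j$ in the closed upper half-plane. Write $\psi=\alpha e^{i\phi}$, with $\alpha$ and $\phi$ real and smooth. Then

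$$\phi'(\omega)=\sum_{\operatorname{Im}z_j>0}\frac{\operatorname{Im}z_j}{|\omega-z_j|^2}\ge0,\qquad\int\phi'\le2\pi N. \tag{3.3}$$

The oscillator $-N^{-2}\partial_\omega^2+\omega^2$ has eigenvalues $(2l+1)/N$. If $P$ is a polynomial of degree at most $n$, then $P\psi$ is a combination of the levels $l\le n+d$. Their energies are at most

$$a_n^2:=4+\frac{2n}{N}.$$

Both $\omega$ and $\partial_\omega$ raise the level by at most one. So in $L^2(d\omega)$,

$$\|\omega^kP\psi\|\le a_{n+k}^k\|P\psi\|,\qquad\|\partial_\omega^k(P\psi)\|\le(Na_{n+k})^k\|P\psi\|. \tag{3.4}$$

In particular $\bar b_n\le a_n$, and each moment of $\bar\nu$ is bounded uniformly in $N$. Theorem 1(a) says that $\bar b_n\sim a_n/2$. To prove it we need the phase of $\psi$.

**Lemma 2.** *As $N\to\infty$, $\phi'/N\to s_2$ in $L^1(\mathbb R)$.*

*Proof.* We first locate the zeros. Write $z_j=\zeta_j+\zeta_j^{-1}$ with $|\zeta_j|\le1$, and set $M_k=N^{-1}\sum_j\operatorname{Re}\zeta_j^k$, so that $|M_k|\le2$. From $z-2\cos\theta=\zeta^{-1}(1-\zeta e^{i\theta})(1-\zeta e^{-i\theta})$ we get

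$$\frac1N\log w_N(2\cos\theta)=c_N-2\cos2\theta-4\sum_{k\ge1}\frac{M_k}{k}\cos k\theta$$

for some constant $c_N$. The nonconstant part is bounded in $L^2(0,\pi)$, and the left side tends to zero almost everywhere by (A2). So $c_N$ is bounded, and the left side tends to zero in $L^1$. Hence $M_k\to-\delta_{k,2}$.

For $0<r<1$ it follows that

$$\frac1{2N}\sum_j(1-|\zeta_j|)\le\frac1N\sum_j\operatorname{Re}\frac{1+r\zeta_j}{1-r\zeta_j}=\frac dN-2r^2+o(1).$$

Since $d\le2N$, letting $r\to1$ gives $d/N\to2$ and $N^{-1}\sum_j(1-|\zeta_j|)\to0$. So $N^{-1}\sum_j\delta_{z_j}$ converges weakly to the measure on $[-2,2]$ with mass $2$ and Chebyshev moments $-\delta_{k,2}$. This measure is $s_2\,d\omega/\pi$.

By (A2), every compact subset of $(-2,2)\setminus\{0\}$ is eventually free of zeros, so only $o(N)$ zeros are real. Each term in (3.3) is $\pi$ times a Poisson kernel. Therefore $\phi'/N\to s_2$ when tested against continuous functions of compact support.

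To upgrade this convergence, apply the oscillator energy bound to $\psi$ itself. Since $|\psi'|^2\ge\phi'^2w_N$, it gives

$$\int(\phi'/N)^2w_N\le\int(4-\omega^2)w_N\le\int s_2^2\,w+o(1).$$

Let $f$ be continuous with compact support in $(-2,2)\setminus\{0\}$. Expanding the square, and using the uniform convergence in (A2) for the cross term, we find

$$\limsup\int(\phi'/N-f)^2w_N\le\int(s_2-f)^2w .$$

Letting $f$ approach $s_2$ shows that $\phi'/N\to s_2$ in measure on $(-2,2)$. Finally, $\phi'\ge0$ and $\int\phi'/N\le2\pi=\int s_2$, so the convergence holds in $L^1(\mathbb R)$. ∎

### 3.3 Annealed coefficients: proof of Theorem 1(a)

Take any sequence of pairs $(n,N)$ with $n\to\infty$. Passing to a subsequence, we may assume that $2/a_n\to r\in[0,1]$. Fix $\epsilon>0$. We apply Lemma 1 with $A=(1+\epsilon)a_n$ and $u=w_N$.

By (3.4),

$$\int_{-A}^AGw_N-2(A-\bar b_n)\le\int_{|\omega|>A}|\omega|(p_n^2+p_{n-1}^2)\,d\bar\nu\le2A\Big(\frac{a_{n+k}}{A}\Big)^{2k}.$$

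Since $a_{n+k}^2/a_n^2\le1+k/n$, this is at most $\epsilon A$ for a suitable fixed $k$ and all large $n$. It therefore suffices to find $S\ge0$, of degree at most $2n-2$, with

$$\|Sw_N-\sigma_{a_n}\|_1\le\epsilon+o(1),\qquad\epsilon_NS(0)\to0. \tag{3.5}$$

Lemma 1 then applies with $\delta=O(\epsilon)$, and $2\bar b_n/a_n\to1$ follows.

If $r=1$, then $N\to\infty$ and $a_n\to2$. The polynomial $S_\epsilon$ of (3.1) works, by (A2) and the bounded moments. From now on let $r<1$.

**Rescaling.** Pass unitarily to the variable $x=\omega/a_n$, and put $h=1/(4N+2n)$ and $\mathsf H=-h^2\partial_x^2+x^2$. Let $\Pi$ be the orthogonal projection in $L^2(dx)$ onto

$$\mathcal V=\{P\alpha:\ \deg P\le n-1,\ P(0)=0\}.$$

This space has dimension $n-1$ and is closed under complex conjugation. Moreover $e^{i\phi}\mathcal V$ lies in the spectral subspace $\mathsf H\le1$.

We also have $h\,\partial_x\phi\to s_r$ in $L^1(dx)$. For $r>0$ this is Lemma 2. For $r=0$ it follows from (3.3), whether or not $N$ grows.

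**Phase space.** Fix a real, even, smooth $g$ supported in $[-1,1]$, with $\|g\|_2=1$. Define the wave packets

$$g_{y,p}(x)=\ell^{-1/2}g\Big(\frac{x-y}{\ell}\Big)e^{ipx/h},\qquad Q(y,p)=\|\Pi g_{y,p}\|^2\in[0,1].$$

We choose $\ell\to0$ with $\ell/h\to\infty$, slowly enough that $(\ell/h)\big(\|h\partial_x\phi-s_r\|_1+\sqrt\ell\,\big)\to0$.

On $|x-y|\le\ell$, the phase $\phi(x)$ differs from $\phi(y)+s_r(y)(x-y)/h$ by at most

$$\frac1h\int_{y-\ell}^{y+\ell}|h\partial_x\phi-s_r|+O(\ell^{3/2}/h).$$

By the choice of $\ell$, this tends to zero in measure as a function of $y$. So, up to a constant phase and an error that vanishes in measure, $e^{i\phi}g_{y,p}$ equals $g_{y,p+s_r(y)}$.

Next, $\|(\mathsf H-y^2-p^2)g_{y,p}\|\to0$ locally uniformly, and $Q\le\|1_{\mathsf H\le1}e^{i\phi}g_{y,p}\|^2$. Hence $Q\to0$ locally in measure on the set $y^2+(p+s_r(y))^2>1$. Complex conjugation gives $Q(y,-p)=Q(y,p)$. So $Q\to0$ locally in measure outside

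$$\Omega=\{(y,p):\ |y|\le1,\ |p|\le s_1(y)-s_r(y)\}.$$

No mass of $Q$ escapes to infinity. Indeed, real $f\in\mathcal V$ satisfy $|f'|\le|(e^{i\phi}f)'|$, so $\operatorname{tr}\Pi\mathsf H\le n$, and

$$\iint(y^2+p^2)\,Q=2\pi h\big(\operatorname{tr}\Pi\mathsf H+o(n)\big)=O(1).$$

The total mass of $Q$ matches the area of $\Omega$:

$$\iint Q=2\pi h(n-1)\ \longrightarrow\ \pi(1-r^2)=|\Omega| .$$

Therefore

$$\iint_\Omega\|g_{y,p}-\Pi g_{y,p}\|^2=\iint_\Omega(1-Q)\to0. \tag{3.6}$$

**The trial polynomial.** On $(-1,1)$ let $c=\sigma_1/\big(2(s_1-s_r)\big)$. This function is bounded, because $s_r\le rs_1$. Define $S$ by

$$S(x)\,\alpha(x)^2=\iint_\Omega c(y)\,|(\Pi g_{y,p})(x)|^2\,dy\,dp .$$

Then $S$ is a nonnegative polynomial of degree at most $2n-2$, with $S(0)=0$. By (3.6), removing $\Pi$ changes the right side by $o(1)$ in $L^1$. Without $\Pi$, the right side is $\sigma_1$ smoothed on the scale $\ell$, which tends to $\sigma_1$ in $L^1$. This proves (3.5). ∎

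### 3.4 Quenched coefficients: proof of Theorem 2(a)

We first show that a single sample looks continuous at every frequency resolution much coarser than $N^{-2}$.

**Lemma 3.** *If $\eta\to0$ and $\eta N^2\to\infty$, then $\|\kappa_\eta*\nu_H-w\|_1\to0$ in probability.*

*Proof.* Let $f(\lambda)=e^{-\beta\lambda/2}1_{|\lambda|\le2}$. With probability tending to one, $m_H$ equals

$$m=\sum_{i,j}|O_{ij}|^2f(\lambda_i)f(\lambda_j)\,\delta_{\lambda_i-\lambda_j}.$$

Write $f(H)e^{itH}=\mathsf z\,\mathbb 1+D$, with $D$ traceless. Then $\|D\|=O(1)$, and the Fourier transform of $m$ is

$$\hat m(t)=|\mathsf z|^2+2\operatorname{Re}\big(\bar{\mathsf z}\operatorname{tr}O^2D\big)+\operatorname{tr}ODOD^\dagger .$$

Apply (G4) at fixed eigenvalues. Every trace of a positive power of $O$ has modulus at most one. A product of traces involving $k$ factors $D$ or $D^\dagger$ is $O(N^{k/2})$, because a trace of a single factor vanishes. The cases $k=2$ and $k=4$ give

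$$\mathbb E_U|\operatorname{tr}O^2D|^2=O(N^{-1}),\qquad\mathbb E_U|\operatorname{tr}ODOD^\dagger|^2=O(N^{-2}).$$

By (G3), $\mathbb E|\mathsf z-\mathbb E\mathsf z|^4=O(N^{-2})$. Together these give, uniformly in $t$,

$$\mathbb E\,\Big|\hat m(t)-|\mathbb E\mathsf z(t)|^2\Big|^2\le C\Big(\frac{|\mathbb E\mathsf z(t)|^2}{N}+\frac1{N^2}\Big).$$

Now $\mathbb E\mathsf z$ is the Fourier transform of $f\rho_N$, so it is bounded in $L^2(dt)$. Also $|\mathbb E\mathsf z|^2$ is the transform of a convolution that tends to $Z_\beta^2w$ in $L^2$. Since $|\hat\kappa_\eta|\le1$ and $\int\hat\kappa_\eta^2\,dt=\pi/\eta$, Plancherel's theorem yields

$$\mathbb E\,\|\kappa_\eta*m-Z_\beta^2w\|_2^2\le C\Big(\frac1N+\frac1{\eta N^2}\Big)+o(1).$$

The supports are bounded, so we have convergence in $L^1$, and hence also convergence of the total mass. ∎

Theorem 2(a) follows from Lemma 3 and the next deterministic statement. To see this, choose $N^{-2}\ll\eta\ll1/n_+$ and pass to almost surely convergent subsequences. Then take $A=\max(2,2\|H\|)$, and let $n$ be the index at which $|b_n-1|$ is largest.

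**Lemma 4.** *Consider a sequence of even probability measures $\nu$ supported in $[-A,A]$, with $A\to2$ and $\kappa_\eta*\nu\to w$ in $L^1$. If $n\to\infty$ and $n\eta\to0$, then $b_n\to1$.*

*Proof.* Eventually $\nu$ has more than $n$ points in its support. Otherwise $\kappa_\eta*\nu$ would be carried by a set of length at most $2n\eta\to0$.

The polynomials $p_n\pm p_{n-1}$ have only real zeros, by interlacing. So $G_\pm$ has $2n+1$ real zeros, counted with multiplicity. By Boole's identity [23], the set $\{|G_\pm'/G_\pm|>\Lambda\}$ has length $2(2n+1)/\Lambda$. It consists of at most $2n+1$ intervals around the zeros, because $G_\pm'/G_\pm$ is monotone between zeros.

Take $\Lambda=\sqrt{n/\eta}$. Let $Y$ be the set of points of $[-A,A]$ at distance more than $\eta$ from both of these sets. Then $|[-A,A]\setminus Y|=O(\sqrt{n\eta})$, so $u=1_Y\,(\kappa_\eta*\nu)$ tends to $w$ in $L^1$.

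If $\omega'\in Y$ and $|\omega-\omega'|\le\eta$, then $G(\omega')\le e^{\Lambda\eta}G(\omega)$. Since $G\ge0$ on the support of $\nu$,

$$\int Gu\le e^{\Lambda\eta}\int G\,d\nu=2(A-b_n)+o(1).$$

Lemma 1 with $S=S_\epsilon$ completes the proof. ∎

## 4 K-complexity at finite $N$

### 4.1 From Lanczos coefficients to complexity

Knowing $b_n$ up to $o(1)$ does not determine the dynamics, since weak disorder on a long chain can localize the wave function. The next proposition excludes this by using the smoothness of the spectral measure.

**Proposition 5.** *Consider a sequence of even probability measures $\nu$, times $T\to\infty$, and a constant $\gamma\ge0$. Assume that:*

1. *$b_n^2\le C(1+n/T)$ for all $n$;*
2. *$b_n^2\to1+\gamma x/2$ whenever $n/T\to x\in(0,\infty)$;*
3. *$\kappa_\eta*\nu\to w$ in $L^1$ for some $\eta=o(1/T)$.*

*Then $\mathcal K(T)/T\to v_\beta+\gamma/2$.*

*Proof.* Put $X=\hat n/T$ and $W_T(x,\tau)=\|1_{X<x}\,\varphi(\tau T)\|^2$. For $|\omega|<2$, define the classical speed, the classical arrival time, and the classical counterpart of $W_T$:

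$$c_\omega(x)=\sqrt{4+2\gamma x-\omega^2},\qquad\theta_\omega(x)=\int_0^x\frac{dy}{c_\omega(y)},\qquad W(x,\tau)=\int_{\theta_\omega(x)>\tau}w(\omega)\,d\omega .$$

We show that no frequency arrives early, and that the total time spent to the left of $x$ is at most the classical one. Together these force $W_T\to W$.

*Step 1: no early arrival.* Fix $\omega_0\in[0,2)$, and write $c=c_{\omega_0}$ and $\theta=\theta_{\omega_0}$. Let $f\ge0$ be smooth with compact support in $\{|\omega|>\omega_0\}$, and set $\xi_\tau=e^{i\tau TL}f(L)e_0$.

Choose a smooth $F$ equal to $0$ below $\epsilon$ and to $1$ above $2\epsilon$, with $F'=\chi^2$ for a smooth $\chi$. Put

$$F_\tau=F(\theta(X)-\tau),\qquad\chi_\tau=\chi(\theta(X)-\tau),\qquad\zeta_\tau=c(X)^{-1}\chi_\tau\xi_\tau .$$

For bounded $\tau\ge0$, the function $\chi_\tau$ is supported in a fixed compact subset of $X>0$. All errors below are uniform for such $\tau$.

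If $\Phi$ is smooth and $\Phi'$ has compact support, assumption 1 gives $\|[L,\Phi(X)]\|=O(1/T)$. Hence $\|[e^{isL},\Phi(X)]\|=O(|s|/T)$, and Fourier inversion gives

$$\|[\tilde f(L),\Phi(X)]\|=O(1/T)\qquad\text{for }\tilde f\in C_c^\infty. \tag{4.1}$$

Take $\tilde f=1$ on the support of $f$ and $\tilde f=0$ on $[-\omega_0,\omega_0]$. Then $\zeta_\tau=\tilde f(L)\zeta_\tau+o(1)$, so $\|L\zeta_\tau\|^2\ge\omega_0^2\|\zeta_\tau\|^2-o(1)$. By (2.1) and assumption 2,

$$\|V\zeta_\tau\|^2\le\big\langle\zeta_\tau,(4+2\gamma X-\omega_0^2)\zeta_\tau\big\rangle+o(1)=\|\chi_\tau\xi_\tau\|^2+o(1).$$

Comparing matrix elements shows that $iT[F_\tau,L]=\chi_\tau Vc^{-1}\chi_\tau+O(1/T)$. Thus

$$\frac{d}{d\tau}\langle\xi_\tau,F_\tau\xi_\tau\rangle=-\|\chi_\tau\xi_\tau\|^2+\operatorname{Re}\langle\chi_\tau\xi_\tau,V\zeta_\tau\rangle+o(1)\le o(1).$$

The initial value is $o(1)$, by (4.1) and $F_0e_0=0$. Since $\epsilon$ is arbitrary, $\|1_{X\ge x}\xi_\tau\|\to0$ whenever $\theta(x)>\tau$. In that case

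$$\int f\,d\nu=\langle\xi_\tau,\varphi(\tau T)\rangle\le\|f\|_{L^2(\nu)}\sqrt{W_T(x,\tau)}+o(1).$$

By assumption 3, $\nu\to w\,d\omega$ weakly. Let $f$ increase to $1_{|\omega|>\omega_0}$, and note that $\theta_\omega(x)$ increases with $|\omega|$. We obtain

$$\liminf W_T(x,\tau)\ge W(x,\tau). \tag{4.2}$$

*Step 2: the sojourn time.* Fix $\epsilon>0$ and let $B=\{\kappa_\eta*\kappa_\eta*\nu\le w+\epsilon\}$. We claim that $\nu(B^c)\to0$.

Put $\Delta=|\kappa_\eta*\nu-w|$. Since $w$ is uniformly continuous, eventually $\kappa_\eta*\Delta>\epsilon/2$ on $B^c$. The $\eta$-neighbourhood of $B^c$ then lies in $B'=\{\kappa_{2\eta}*\Delta>\epsilon/4\}$. We have $|B'|\le4\|\Delta\|_1/\epsilon\to0$, and so $\nu(B^c)\le\int_{B'}\kappa_\eta*\nu\to0$.

Plancherel's theorem and Cauchy–Schwarz give

$$\int\hat\kappa_\eta(t)^2\Big|\int_Bp_ne^{i\omega t}d\nu\Big|^2dt\le2\pi\int_Bp_n^2\,(\kappa_\eta*\kappa_\eta*\nu)\,d\nu\le2\pi\int(w+\epsilon)\,p_n^2\,d\nu .$$

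Sum over $n<xT$ and divide by $2T$.

On the left, keep only $|t|\le\tau_0T$, where $\hat\kappa_\eta\to1$ uniformly. Replacing $1_B$ by $1$ changes the initial vector by $o(1)$ in norm, and $W_T$ is even in $\tau$. So the left side is at least $\int_0^{\tau_0}W_T\,d\tau-o(1)$.

On the right, let $n/T\to y>0$. By assumption 2, the moments $(L^k)_{nn}$ of $p_n^2\,d\nu$ converge to those of the arcsine law $d\omega/\pi c_\omega(y)$, so the measures converge weakly. Using bounded convergence in $y$, and then letting $\epsilon\to0$, we find

$$\limsup\int_0^{\tau_0}W_T(x,\tau)\,d\tau\le\int w(\omega)\,\theta_\omega(x)\,d\omega=\int_0^\infty W(x,\tau)\,d\tau. \tag{4.3}$$

The right side is at most $\pi x\|w\|_\infty$.

*Step 3: matching the bounds.* By (4.2) and (4.3),

$$\limsup\int_0^{\tau_0}|W_T-W|\,d\tau\le\int_{\tau_0}^\infty W\,d\tau .$$

The left side is nondecreasing in $\tau_0$, and the right side tends to zero. So the left side vanishes for every $\tau_0$ and $x$.

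By (2.1) and assumption 1, the functions $\tau\mapsto\mathcal K(\tau T)/T$ are uniformly Lipschitz on bounded intervals, and $\|X\varphi(\tau T)\|=O(1)$ there. The latter bound gives $1-W_T\le C/x^2$. Also, $\theta_\omega(x)\le\tau$ holds exactly when $x\le\tau s_2(\omega)+\gamma\tau^2/2$. Therefore

$$\frac{\mathcal K(\tau T)}T=\int_0^\infty(1-W_T)\,dx\ \longrightarrow\ \int_0^\infty(1-W)\,dx=v_\beta\tau+\frac{\gamma\tau^2}2$$

in $L^1_{\rm loc}(d\tau)$. The Lipschitz bound makes the convergence pointwise. Take $\tau=1$. ∎

### 4.2 Quenched complexity: proof of Theorem 2(b)

Take $T=t$, $\gamma=0$ and $\eta=1/(N\sqrt t)$. By Lemma 3 and (G2), every subsequence has a further subsequence along which, almost surely, assumption 3 holds and $\|H\|\to1$. Assumption 1 follows from $b_n\le2\|H\|$, and assumption 2 from Lemma 4.

Hence $\mathcal K(t)/t\to v_\beta$ in probability. The bound $\mathcal K(t)/t\le4\|H\|$ gives convergence in mean. ∎

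### 4.3 Annealed complexity: proof of Theorem 1(b)

Pass to a subsequence with $t/N\to\gamma\in[0,\infty]$. If $\gamma<\infty$, apply Proposition 5 with $T=t$. Its assumptions follow from $\bar b_n\le a_n$, Theorem 1(a), and (A2), respectively.

Now let $\gamma=\infty$. We must show that $\bar{\mathcal K}(t)\sim t^2/2N$. Fix a small $\epsilon>0$.

*Upper bound.* Theorem 1(a) and $\bar b_n\le a_n$ give $2(\bar b_n^2+\bar b_{n+1}^2)\le C_\epsilon+2(1+\epsilon)n/N$ for all $n$ and $N$. By (2.1),

$$(d\bar{\mathcal K}/dt)^2\le C_\epsilon+2(1+\epsilon)\bar{\mathcal K}/N .$$

Integrating gives $\bar{\mathcal K}(t)\le\sqrt{C_\epsilon}\,t+(1+\epsilon)t^2/2N$.

*Lower bound.* Put $n=\lfloor(1-2\epsilon)^2t^2/2N\rfloor$. For fixed $k$ we then have $Na_{n+k}=(1-2\epsilon+o(1))t$. Let $P$ have degree at most $n$ and unit norm in $L^2(\bar\nu)$. Evaluate $\langle P\psi,e^{i\omega t}\psi\rangle$ in Fourier space, splitting the integral where the modulus of the Fourier variable equals $(1-\epsilon)t$. By (3.4),

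$$\Big|\int\bar P\,e^{i\omega t}d\bar\nu\Big|\le\sqrt{\epsilon_N}+\Big(\frac{Na_{n+k}}{(1-\epsilon)t}\Big)^k+\frac{Na_1}{\epsilon t}.$$

The first term accounts for the atom. The second bounds the norm of $P\psi$ in the outer region, and the third bounds the norm of $e^{i\omega t}\psi$ in the inner region.

Take the limit, and then let $k\to\infty$. The weight of $\varphi(t)$ on the sites $0,\dots,n$ tends to zero, so $\bar{\mathcal K}(t)\ge(1-o(1))n$. Since $\epsilon$ is arbitrary, the two bounds match. ∎

## 5 Remarks on the two averages

**The spectral form factor.** Let $Z(z)=\operatorname{tr}e^{-zH}$. The annealed autocorrelation function is proportional to

$$\mathbb E|Z(\beta/2+it)|^2-N^{-1}\,\mathbb EZ(\beta).$$

The quadratic term in Theorem 1 becomes important at $t\sim N$, where the ramp of this function meets its plateau. Nevertheless, the ramp and plateau do not cause it.

Replace the autocorrelation function by $|\mathbb EZ(\beta/2+it)|^2$, which has neither feature. This deletes the atom and the second term of (3.2). Properties (A1) and (A2) still hold, so Theorem 1 holds unchanged.

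The quadratic term comes instead from the tails of $w_N$ outside $[-2,2]$, which record rare samples with outlying eigenvalues. A typical sample has no such tails, and by Theorem 2 it passes through $t\sim N$ with no change of speed at leading order.

The tails also affect the finite $N$ discussion in [2]. The annealed chain never terminates. At fixed $N$ its moments $\bar\mu_{2n}\ge\bar b_1^2\cdots\bar b_n^2$ eventually grow faster than any exponential, so the exponential growth seen numerically there cannot continue for all $n$.

**The speed depends on temperature.** In [2] the speed is taken to be independent of $\beta$, since the plateau of $b_n$ is. In fact $v_\beta$ is strictly increasing in $\beta$.

To see this, put $e=|E|$ and $u=|\omega|/2$ in (1.1). Their joint density is proportional to $\cosh(\beta e)\rho(e+u)\rho(e-u)$ on $e+u\le1$. The mixed derivative of its logarithm is

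$$(\log\rho)''(e+u)-(\log\rho)''(e-u)<0,$$

and the range of $u$ shrinks as $e$ grows. So the conditional law of $u$ decreases with $e$ in likelihood ratio, and the conditional mean of $2\sqrt{1-u^2}$ strictly increases with $e$. Raising $\beta$ multiplies the density of $e$ by a strictly increasing function, which proves the claim.

As $\beta\to\infty$ we have $e\to1$, hence $u\to0$ and $v_\beta\to2$. At $\beta=0$, the moments of $w$ are $C_kC_{k+1}/4^k$, where $C_k$ are the Catalan numbers. This gives

$$v_0=2\sum_{k\ge0}\binom{1/2}{k}\frac{(-1)^kC_kC_{k+1}}{16^k}\approx1.862 .$$

**Other Gaussian ensembles.** The order of averaging in [2] is modelled on the treatment of SYK. The following bound applies to that case too.

**Proposition 6.** *Let $H=\sum_{a=1}^Mg_aH_a$, with fixed Hermitian matrices $H_a$ and independent standard Gaussians $g_a$. Let $O$ be a fixed Hermitian matrix with $\operatorname{tr}O^2=1$, and let $\beta=0$. Then for all $t$,*

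$$\bar{\mathcal K}(t)\ \ge\ \mathbb E\sum_a\big\|\partial_{g_a}O(t)\big\|_{\rm HS}^2\ \ge\ \frac{\bar b_1^2\,t^2}{M}.$$

*Proof.* The annealed measure has Gaussian tails, so polynomials are dense. The weight on the sites $n,n+1,\dots$ is therefore

$$\min_{\deg P<n}\mathbb E\,\|O(t)-P(\mathcal L)O\|_{\rm HS}^2 .$$

The entries of $P(\mathcal L)O$ are polynomials of degree less than $n$ in $g$. So this weight is at least the weight of the terms of degree at least $n$ in the Hermite expansion of $g\mapsto O(t)$. Summing over $n\ge1$ bounds $\bar{\mathcal K}(t)$ below by the mean Hermite degree. That mean equals the Gaussian Dirichlet form, which is the first inequality.

For the second, keep only the radial derivative. Since $g\cdot\nabla_gO(t)=t\,\partial_tO(t)$, it contributes $t^2\,\mathbb E\big[\|[H,O]\|_{\rm HS}^2/|g|^2\big]$. The ratio inside depends only on the direction of $g$, which is independent of $|g|$. Its mean is therefore $\bar b_1^2/M$. ∎

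Consider the quartic SYK model with $N_m$ Majoranas and coupling $J$, and let $O$ be a single Majorana. Then $M=\binom{N_m}4$ and $\bar b_1$ is of order $J$, while $\mathbb E\mathcal K(t)\le4t\,\mathbb E\|H\|=O(JN_mt)$. So at infinite temperature $\bar{\mathcal K}(t)/\mathbb E\mathcal K(t)$ diverges once $Jt\gg N_m^5$, a time that is only polynomial in the number of fermions.

## 6 Conclusions

We have computed both averages of operator Krylov complexity in the GUE, at leading order and fixed temperature. A single sample grows at the speed $v_\beta$ for all $1\ll t\ll N^2$. The averaged moments describe a different chain, with $\bar b_n^2\sim1+n/2N$, whose complexity contains the extra term $t^2/2N$. For large $N$ and $t$, the annealed calculation is thus reliable exactly when $t\ll N$.

Our arguments give no rates of convergence. They also do not describe a single sample at $t$ comparable to $N^2$, or temperatures that decrease with $N$. In particular, they leave open whether the ramp affects $\mathcal K(t)$ at subleading order.
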